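\documentclass{amsart}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title[Consistency of empirical likelihood ABC]{A short proof of posterior consistency for empirical likelihood ABC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chaudhuri, Ghosh, Nott and Pham build an empirical likelihood from simulated summary statistics and give a consistency theorem for the resulting posterior. Their proof needs the likelihood to be positive simultaneously on a shrinking neighbourhood of the true parameter. We show that one deterministic parameter value for each sample size is enough, and that positivity there only requires an i.i.d.\ sequence to visit finitely many fixed open sets. The rest is a triangle inequality. The argument does not use the original condition on the divergence of extreme errors. It makes explicit a condition on the prior which the original proof uses tacitly, and without which the posterior need not exist.
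\end{abstract}

\maketitle

Approximate Bayesian computation (ABC) replaces evaluation of a likelihood by simulation from the model. A basic requirement of any such method is that its posterior should concentrate at the true parameter as data accumulate. For rejection ABC, \citet{fmr15} derive this from uniform convergence of the summary statistics, identifiability and positivity of the prior.

Empirical likelihood \citep{owen01} was brought into this setting by \citet{mpr13}, whose constraints are analytic estimating equations. \citet{cgnp18} instead require a weighted average of simulated summaries to equal the observed summary. Their main result, Theorem 1, is posterior consistency. It rests on two lemmas: with high probability the likelihood is positive throughout a shrinking neighbourhood of the truth, and it vanishes outside any fixed neighbourhood. The first is the delicate one. It is argued from the assertion that a random convex hull contains the unit sphere, for all parameters in the neighbourhood at once. The same two lemmas are used by \citet{cgnp20} for a variant with an entropy term, a method developed further in \citet{cgp24}.

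In this note we remove the first lemma. Its only purpose is to make the normalising constant positive, and by Tonelli's theorem this can be checked at a single parameter value. The probability that the posterior fails to exist is then bounded by the tail of one finite waiting time, which depends on neither the sample size nor the parameter.

The other ingredients are not new. Our concentration step is the triangle inequality behind the second lemma of \citet{cgnp18}, written directly, and the use of orthants is suggested by their feasibility assumption. We produce positive weights by minimising a sum of exponentials, a device familiar from theorems of the alternative \citep[Section 2.2]{bl06} and from exponential tilting \citep{schennach05}. Quantitative results on random convex hulls, such as those of \citet{hlo21}, are not needed.

Section 1 defines the posterior, and Section 2 states the assumptions and the theorem. Section 3, which plays no part in the proof, shows by examples why the original hypotheses have to be made precise. Section 4 compares the two arguments. The complete proof is in the Appendix.

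\section{Definition of the posterior}

For each sample size $n$ and parameter $\theta\in\Theta$, let $X_i(\theta)\in\mathbb{R}^n$, $i\in\{o,1,\ldots,m\}$, be i.i.d.\ draws from the model, where $m=m(n)\to\infty$. The observed data are $X_o(\theta_o)$, and they are independent of the simulations $X_1(\theta),\ldots,X_m(\theta)$. Given a summary statistic $g$ with values in $\mathbb{R}^r$, put
\[
h_i(\theta)=g(X_i(\theta))-g(X_o(\theta_o)),\qquad i=1,\ldots,m.
\]
The ABC empirical likelihood is
\[
l_n(\theta)=\max\Bigl\{\Bigl(\prod_{i=1}^m w_i\Bigr)^{1/m}:\ w_i\ge0,\ \sum_{i=1}^m w_i=1,\ \sum_{i=1}^m w_ih_i(\theta)=0\Bigr\},
\]
with $\max\emptyset=0$. Thus $0\le l_n\le1$, and $l_n(\theta)>0$ exactly when some combination of the $h_i(\theta)$ with strictly positive coefficients vanishes. For a prior distribution $\pi$, the normalising constant and the posterior are
\[
Z_n=\int_\Theta l_n(\theta)\,\pi(d\theta),\qquad
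\Pi_n(A)=\frac{1}{Z_n}\int_A l_n(\theta)\,\pi(d\theta).
\]
If $Z_n=0$ the posterior does not exist, and we set $\Pi_n=0$.

As these formulas presuppose, the simulations are jointly measurable in $\theta$ and the sample point. So is $l_n$, being an upper semicontinuous function of $(h_1,\ldots,h_m)$. If a supremum over $\theta$ below is not measurable, its convergence is meant in outer probability.

\section{Asymptotic Properties}

Split each summary into its mean and a centred error,
\[
g(X_i(\theta))=\mathfrak{g}^{(n)}(\theta)+\xi^{(n)}_i(\theta).
\]
We use the following parts of assumptions (A1)--(A3) of \citet{cgnp18}.
\begin{itemize}
\item[(A1)] (Identifiability and convergence) For some positive $b_n\to\infty$ and some function $\mathfrak{g}$, we have $\mathfrak{g}^{(n)}/b_n\to\mathfrak{g}$ uniformly on $\Theta$. For each $\epsilon>0$ there is $\delta>0$ such that $\|\theta-\theta_o\|>\epsilon$ implies $\|\mathfrak{g}(\theta)-\mathfrak{g}(\theta_o)\|>\delta$.
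\item[(A2)] (Feasibility) The errors $\xi^{(n)}_i(\theta)$ have the same law $\mu$ for all $\theta$, $n$ and $i$, and the support of $\mu$ is $\mathbb{R}^r$.
\item[(A3)] (Growth of errors) $\sup_{\theta}\max_{i\in\{o,1,\ldots,m\}}\|\xi^{(n)}_i(\theta)\|/b_n\to0$ in probability.
\end{itemize}
The uniformity in (A1) and (A3) is that used in their Lemma 2. The words ``identically distributed'' in their (A2) could also be read as referring to $i$ alone. Part (a) of the theorem below holds under either reading. Under the weaker one, however, the posterior need not exist (Sections 3.2 and 3.3).

The prior must also charge parameters which fit the data.
\begin{itemize}
\item[(P)] (Prior mass) For some constant $K$ and all large $n$, the set
\[
T_n=\{\theta:\|\mathfrak{g}^{(n)}(\theta)-\mathfrak{g}^{(n)}(\theta_o)\|\le K\}
\]
has positive prior probability.
\end{itemize}
This is not listed in \citet{cgnp18}, but it is implied by what they use. They work on $\Theta_n=\{\theta:\|\mathfrak{g}(\theta)-\mathfrak{g}(\theta_o)\|\le b_n^{-1}\}$. The proof of their Lemma 1 equates $\mathfrak{g}^{(n)}(\theta)-\mathfrak{g}^{(n)}(\theta_o)$ with $b_n\{\mathfrak{g}(\theta)-\mathfrak{g}(\theta_o)\}$ on this set, so that $\Theta_n\subset T_n$ with $K=1$. Their lower bound for $Z_n$ then takes $\pi(\Theta_n)>0$. Condition (P) involves no rate. It holds whenever $\theta_o$ is in the support of $\pi$ and each $\mathfrak{g}^{(n)}$ is continuous at $\theta_o$, and it cannot be omitted (Section 3.1).

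The following lemma reduces existence of the posterior to a question about one parameter value. It requires none of the four assumptions.

\begin{lemma}\label{lem:one}
For each $n$ and $\pi$-almost every $\theta$,
\[
P(Z_n>0)\ge P(l_n(\theta)>0)\ge P\bigl(\text{every open orthant contains some }h_i(\theta)\bigr).
\]
\end{lemma}

Write $B(\theta_o,\epsilon)$ for the closed ball of radius $\epsilon$ about $\theta_o$. Part (a) below is consistency of the posterior whenever it exists, and part (b) is its existence. The last assertion is Theorem 1 of \citet{cgnp18}.

\begin{theorem}\label{thm:main}
Let $n\to\infty$.
\begin{itemize}
\item[(a)] Under (A1) and (A3), for every prior and every $\epsilon>0$,
\[
P\bigl(Z_n>0\text{ and }\Pi_n(B(\theta_o,\epsilon))<1\bigr)\to0.
\]
\item[(b)] Under (A2) and (P), $P(Z_n>0)\to1$.
\end{itemize}
Under all four conditions, $\Pi_n$ therefore converges weakly in probability to the point mass $\delta_{\theta_o}$.
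\end{theorem}

Convergence to $\delta_{\theta_o}$ forces $\Pi_n(\Theta)\to1$ in probability, which says that $P(Z_n>0)\to1$. So part (a) shows that, however (A2) is read and whether or not (P) holds, non-existence of the posterior is the only way in which the original statement can fail.

\section{Illustrative Examples}

We give three models in which $P(Z_n=0)\to1$. In each, $\pi$ is uniform on $\Theta=[-1,1]$, $\theta_o=0$ and $m=b_n=n$. The summary consists of the first $r$ coordinates of the data, the others being independent standard normal noise. Let $V_i\sim N(0,1)$, $W_i=(W_{i1},W_{i2})\sim N(0,I_2)$ and $U_i$, uniform on the unit circle, all be independent. Put
\[
M_n=\max_{i\in\{o,1,\ldots,n\}}(|V_i|+\|W_i\|)=O_P(\sqrt{\log n}).
\]

All three models satisfy every clause of the original (A1)--(A3), if ``identically distributed'' refers to $i$ alone. Indeed, $\mathfrak{g}(\theta)=(\theta,0,\ldots,0)$ is continuous and one to one, and the errors have positive densities and norms at most $1+M_n$. The first coordinate of the $i$th error is $V_i$, and its other signs are uniform, independent of $V_i$ and free of $\theta$. Hence the largest error in each orthant diverges in probability, uniformly in $\theta$.

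\subsection{Failure of the prior mass condition}
Let $g(X_i(\theta))=n\theta+\sqrt{n}\,\mathrm{sgn}(\theta)+V_i$, with $\mathrm{sgn}(0)=0$. Here the errors have a common law. If $2M_n<\sqrt n$, then for every $\theta\ne0$ all the $h_i(\theta)$ have the sign of $\theta$. On this event $l_n$ vanishes off $\{0\}$, and $Z_n=0$.

\subsection{An error law depending on the parameter}
Let $g(X_i(\theta))=(n\theta+V_i,\tau(\theta)W_{i1})$, where $\tau(0)=1$ and $\tau(\theta)=|\theta|$ otherwise. Condition (P) holds. If $l_n(\theta)>0$ for some $\theta\neq0$, the first constraint gives $|\theta|\le2M_n/n$, and the second then gives $|W_{o1}|\le2M_n^2/n$. The probability of this tends to zero.

\subsection{An error law depending on the sample size}
Let $g(X_i(\theta))=(n\theta+V_i,\,U_i+\sigma_nW_i)\in\mathbb{R}^3$. Again (P) holds. Points of the circle are extreme points of the disc, so the distance $d_n$ from $U_o$ to the convex hull of $U_1,\ldots,U_n$ is almost surely positive. Choose the constants $\sigma_n\in(0,1]$ so that $P(d_n\le2\sigma_nM_n)\le1/n$. If $l_n(\theta)>0$ for some $\theta$, the last two constraints give $d_n\le2\sigma_nM_n$. Hence $P(Z_n>0)\le1/n$.

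\section{Discussion}

The original route to $Z_n>0$ asks that uncountably many random convex hulls, one for each $\theta\in\Theta_n$, contain a sphere on a single event of high probability. That is a statement about the joint law of the simulations at different parameter values. Lemma~\ref{lem:one} makes this joint law irrelevant to existence. No hull has to be shown to contain a sphere, and the assumed divergence of the largest error in each orthant is never invoked. Nor are the continuity and global injectivity of $\mathfrak{g}$.

Because only one parameter value is involved, the argument also covers error laws which merely converge, as for asymptotically normal summaries. Suppose, in place of (A2), that $\xi^{(n)}_1(\theta_n)$ converges in distribution to a fixed law $\mu$ of full support for every sequence $\theta_n\in T_n$, including the constant sequence $\theta_o$. With $N$ as in the Appendix, the event $\{N\le j\}$ is an open condition on $j+1$ independent vectors. Lemma~\ref{lem:one} and the portmanteau theorem give $\liminf_nP(Z_n>0)\ge P(N\le j)$ for each fixed $j$, and part (b) follows on letting $j\to\infty$.

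Finally, the proof depends on $l_n$ only through the set where it is positive. It still applies if $l_n$ is multiplied by a positive measurable factor, such as the exponentiated entropy estimate of \citet{cgnp20}, provided that $Z_n$ remains finite.

\section*{Appendix}

\noindent{\it Proof of Lemma \ref{lem:one}.} By Tonelli's theorem,
\[
\int_\Theta E\bigl[l_n(\theta)\mathbf{1}_{\{Z_n=0\}}\bigr]\,\pi(d\theta)=E\bigl[Z_n\mathbf{1}_{\{Z_n=0\}}\bigr]=0.
\]
So $P(l_n(\theta)>0,\,Z_n=0)=0$ for $\pi$-almost every $\theta$, which gives the first inequality.

If every open orthant contains some $h_i$, then matching signs shows that $\max_i u^Th_i>0$ for each unit vector $u$. By compactness of the sphere, $\sum_ie^{\lambda^Th_i}\to\infty$ as $\|\lambda\|\to\infty$, so this sum has a minimiser $\lambda$. There its gradient $\sum_ie^{\lambda^Th_i}h_i$ vanishes. The coefficients are strictly positive, so $l_n(\theta)>0$.\hfill$\square$

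\bigskip

\noindent{\it Proof of Theorem \ref{thm:main}.} (a) By (A1) and (A3),
\[
R_n=\sup_{\theta}\max_{i\in\{o,1,\ldots,m\}}\bigl\|g(X_i(\theta))/b_n-\mathfrak{g}(\theta)\bigr\|\to0
\]
in probability. If $l_n(\theta)>0$, then $g(X_o(\theta_o))/b_n$ is a convex combination of points within $R_n$ of $\mathfrak{g}(\theta)$. It is also within $R_n$ of $\mathfrak{g}(\theta_o)$, so $\|\mathfrak{g}(\theta)-\mathfrak{g}(\theta_o)\|\le2R_n$. With $\delta$ as in (A1), $l_n$ thus vanishes outside $B(\theta_o,\epsilon)$ whenever $2R_n\le\delta$.

(b) Let $\zeta_o,\zeta_1,\zeta_2,\ldots$ be i.i.d.\ with law $\mu$. Let $N$ be the first index by which the sequence $(\zeta_i-\zeta_o)_{i\ge1}$ has visited each of the $2^r$ open sets
\[
C_s=\{x\in\mathbb{R}^r:s_kx_k>K\text{ for }k=1,\ldots,r\},\qquad s\in\{-1,1\}^r.
\]
Given $\zeta_o$, each $\zeta_o+C_s$ has positive $\mu$-measure by (A2), so $N<\infty$ almost surely.

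For large $n$, (P) lets us fix $\theta_n\in T_n$ outside the null set of Lemma~\ref{lem:one}. Then $(h_i(\theta_n))_{i\le m}$ has the law of $(c_n+\zeta_i-\zeta_o)_{i\le m}$, where $c_n=\mathfrak{g}^{(n)}(\theta_n)-\mathfrak{g}^{(n)}(\theta_o)$. Since $\|c_n\|\le K$, the set $c_n+C_s$ lies in the open orthant with signs $s$. Hence
\[
P(Z_n>0)\ge P(N\le m(n))\to1.
\]

By (a) and (b), $\Pi_n$ is a probability measure carried by $B(\theta_o,\epsilon)$ with probability tending to one. On that event $|\int f\,d\Pi_n-f(\theta_o)|\le\sup_{B(\theta_o,\epsilon)}|f-f(\theta_o)|$ for every bounded continuous $f$, and this bound tends to zero with $\epsilon$.\hfill$\square$

\begin{thebibliography}{9}

\bibitem[Borwein and Lewis(2006)]{bl06}
Borwein, J.~M. and A.~S. Lewis (2006).
\emph{Convex Analysis and Nonlinear Optimization: Theory and Examples} (2nd ed.). Springer.

\bibitem[Chaudhuri et~al.(2018)]{cgnp18}
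Chaudhuri, S., S.~Ghosh, D.~J. Nott, and K.~C. Pham (2018).
An easy-to-use empirical likelihood ABC method. arXiv:1810.01675.

\bibitem[Chaudhuri et~al.(2020)]{cgnp20}
Chaudhuri, S., S.~Ghosh, D.~J. Nott, and K.~C. Pham (2020).
On a variational approximation based empirical likelihood ABC method. arXiv:2011.07721.

\bibitem[Chaudhuri et~al.(2024)]{cgp24}
Chaudhuri, S., S.~Ghosh, and K.~C. Pham (2024).
On an empirical likelihood based solution to the approximate Bayesian computation problem.
\emph{Statistical Analysis and Data Mining}, doi:10.1002/sam.11711.

\bibitem[Frazier et~al.(2015)]{fmr15}
Frazier, D.~T., G.~M. Martin, and C.~P. Robert (2015).
On consistency of approximate Bayesian computation. arXiv:1508.05178.

\bibitem[Hayakawa et~al.(2021)]{hlo21}
Hayakawa, S., T.~Lyons, and H.~Oberhauser (2021).
Estimating the probability that a given vector is in the convex hull of a random sample. arXiv:2101.04250.

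\bibitem[Mengersen et~al.(2013)]{mpr13}
Mengersen, K.~L., P.~Pudlo, and C.~P. Robert (2013).
Bayesian computation via empirical likelihood.
\emph{Proceedings of the National Academy of Sciences} 110, 1321--1326.

\bibitem[Owen(2001)]{owen01}
Owen, A.~B. (2001). \emph{Empirical Likelihood}. Chapman and Hall/CRC.

\bibitem[Schennach(2005)]{schennach05}
Schennach, S.~M. (2005).
Bayesian exponentially tilted empirical likelihood. \emph{Biometrika} 92, 31--46.

\end{thebibliography}

\end{document}
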